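\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\mc}{\mathcal}

\title{The Leapfrog Error Formula for ReLU \\ Neural Networks Has a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Dinh, Ho and Nguyen on the energy error of leapfrog Hamiltonian Monte Carlo for ReLU networks. Their theorem expresses the error of one step, up to $\mc{O}(\epsilon^2)$, as a weighted sum of the gradient jumps met along the step. We show that the terms of this sum are exactly the jumps of one scalar function, the tangent-line prediction of the potential energy at mid-step. The theorem then follows by differentiating this function once. The proof also gives the remainder in closed form, with a bound that does not depend on the number of crossings.
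\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) is a standard tool for sampling the posterior of a Bayesian neural network \citep{neal2011mcmc}. Its proposals come from the leapfrog integrator, and their chance of acceptance is determined by how well the integrator conserves energy. For a smooth potential, a step of size $\epsilon$ changes the energy by $\mc{O}(\epsilon^3)$.

With ReLU activations, the gradient of the potential can jump whenever a neuron switches on or off. The main theorem of \citet[Theorem 3.3]{dinh2024hamiltonian} quantifies the effect. A switch at time $\epsilon_i$ within a step contributes $\epsilon/2-\epsilon_i$ times the jump in the directional derivative, and these contributions account for the energy error up to $\mc{O}(\epsilon^2)$. This first-order error is the basis of their conclusion that HMC is inefficient on such networks.

The original proof treats the two energies separately. It expands the kinetic energy, replaces the potential difference by a Riemann sum, rearranges that sum by parts, and uses a second telescoping sum to convert the boundary term into jumps. Five approximations are made on the way, and the weights $\epsilon/2-\epsilon_i$ appear only in the last line. We build the weight into the function being differentiated. Nothing then needs to be approximated or rearranged, and the only estimate is the final bound on an explicit remainder.

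\textbf{Our contributions.} We revisit the error analysis of leapfrog HMC on ReLU-type networks:
\begin{itemize}
\item We prove the local error theorem, for any depth and any number of crossings, from the product rule and the fundamental theorem of calculus. The regularity of the potential that we need follows from counting roots of polynomials in one variable.
\item We obtain the theorem as an exact identity. It also covers steps that start on, end on, or run inside a surface of non-differentiability.
\item We add short arguments for two companion statements, which the main proof does not use: the sampler is correct, and the mid-step crossings at which the leading term is small are rare.
\end{itemize}

\textbf{Related works.}
An error of order $\epsilon$ at a gradient discontinuity was established for reflective HMC at a hyperplane by \citet[Proposition 3.1]{dinh2017probabilistic}. The formula studied here, and the use of activation patterns to describe the potential, come from \citet{dinh2024hamiltonian}. \citet{tran2025numerical} cite the result when motivating integrators that stop at each crossing. We know of no other proof of it.

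Our argument draws on two known ideas. The first is that the leapfrog energy error is exactly a trapezoidal quadrature error plus a difference of squared gradient norms; see \citet[Equations (5) and (7)]{riou2022metropolis}. For smooth potentials, \citet{zhang2026algorithmic} use a closely related expansion containing an integral of the Hessian. The second is the classical analysis of the trapezoidal rule by integration by parts against a linear weight that vanishes at the midpoint, which also applies to rough integrands \citep{cerone2000generalized, cruz2002sharp}. What we add is the observation that these ideas combine into one function whose jumps are the terms of the ReLU formula. No result from these works is assumed below.

\section{Hamiltonian Monte Carlo for ReLU Neural Networks}
\label{sec:background}

\textbf{Bayesian neural networks.}
An $M$-layer network with parameters $q=(A_1,b_1,\ldots,A_M,b_M)\in\mathbb{R}^d$ computes
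\[
h_0=x, \qquad h_j=\sigma(A_jh_{j-1}+b_j) \quad (1\le j<M), \qquad f_q(x)=A_Mh_{M-1}+b_M.
\]
The activation $\sigma$ is continuous and affine on each side of $0$, as are ReLU and leaky ReLU. We write it as
\[
\sigma(u)=\sigma(0)+\alpha_{\operatorname{sign}(u)}\,u,
\]
where $\alpha_-$ and $\alpha_+$ are the two slopes and $\alpha_0$ is whatever value the software assigns to $\sigma'(0)$. For data $(x_1,y_1),\ldots,(x_n,y_n)$, the potential energy is the continuous function
\[
U(q)=-\log\pi(q)+\sum_{j=1}^n\mc{L}(f_q(x_j),y_j),
\]
where the log-prior is smooth and the loss $\mc{L}$ is smooth in the network output. As in \citet{dinh2024hamiltonian}, we study steps that stay in a compact parameter set $\mc{Q}$.

\textbf{Activation patterns.}
There is one pre-activation for each hidden node and each data point, say $m$ in all. Their signs form the \emph{pattern} $s(q)\in\{-,0,+\}^m$. For any $s\in\{-,0,+\}^m$, we \emph{freeze} the network by replacing the $j$-th use of $\sigma$ with the affine map $u\mapsto\sigma(0)+\alpha_{s_j}u$. The pre-activations and outputs of the frozen network are polynomials in $q$ of degree at most $M$, so its potential $U_s$ is smooth. Freezing at $s(q)$ changes neither the values nor the slopes used at $q$. The potential and the gradient $G$ returned by backpropagation therefore satisfy
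\begin{equation}
U(q)=U_{s}(q) \quad\text{and}\quad G(q)=\nabla U_{s}(q) \qquad\text{whenever } s(q)=s.
\label{eq:frozen}
\end{equation}
In particular, $G=\partial U/\partial q$ wherever no pre-activation vanishes. As there are finitely many patterns, the constants
\[
B_1=\max_{s}\max_{q\in\mc{Q}}\|\nabla U_s(q)\|, \qquad B_2=\max_{s}\max_{q\in\mc{Q}}\|\nabla^2U_s(q)\|_{\mathrm{op}}
\]
are finite.

\textbf{HMC with leapfrog integrator.}
The Hamiltonian is $H(q,p)=U(q)+\frac12\|p\|^2$, and one leapfrog step maps $(q_0,p_0)$ to $(q_1,p_1)$ by
\begin{equation}
p_{1/2}=p_0-\frac{\epsilon}{2}G(q_0), \qquad q_1=q_0+\epsilon\,p_{1/2}, \qquad p_1=p_{1/2}-\frac{\epsilon}{2}G(q_1).
\label{eq:leapfrog}
\end{equation}
An HMC iteration draws a standard Gaussian momentum, takes $L$ such steps, and negates the momentum. It accepts the result with probability $\min\{1,e^{-\Delta}\}$, where $\Delta$ is the total change in $H$.

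\section{Correctness and Local Error of Leapfrog HMC on ReLU Neural Networks}
\label{sec:main}

This section states the results, numbered as their counterparts in \citet{dinh2024hamiltonian}. We begin with correctness, which needs no derivative of $G$.

\begin{Theorem}
For any Borel map $G:\mathbb{R}^d\to\mathbb{R}^d$, the step \eqref{eq:leapfrog} is reversible and preserves volume, and HMC leaves the distribution with density proportional to $e^{-H}$ invariant.
\label{correctness}
\end{Theorem}

This is the standard shear argument \citep{neal2011mcmc}, with Fubini's theorem in place of a Jacobian, as in \citet[Appendix B]{mayrhofer2023robust}. We recall it in Appendix~\ref{proof:correctness}.

We now turn to the energy error. Within a step, the position moves along a straight line. We therefore need no description of the surfaces of non-differentiability in $\mathbb{R}^d$, and the following one-dimensional fact is enough. Its proof is in Appendix~\ref{proof:line}.

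\begin{Lemma}
For all $q,v\in\mathbb{R}^d$, the pattern $t\mapsto s(q+tv)$ is locally constant outside a set of at most $N=Mm3^m$ times.
\label{lem:line}
\end{Lemma}

The \emph{crossing times} of a step are the times $\epsilon_1<\cdots<\epsilon_k$ at which the pattern along the path $\gamma(t)=q_0+t\,p_{1/2}$, $0\le t\le\epsilon$, is not locally constant. Put $z_i=\gamma(\epsilon_i)$, and let $\frac{\partial U^-}{\partial q}(z_i)$ and $\frac{\partial U^+}{\partial q}(z_i)$ be the limits of $G(\gamma(t))$ just before and just after $\epsilon_i$. These limits exist by \eqref{eq:frozen}. For a crossing at time $0$ or $\epsilon$, the missing limit is taken to be the value the algorithm uses, namely $G(q_0)$ or $G(q_1)$.

\textbf{Analysis of local errors.}
The proof rests on the function
\begin{equation}
E(t)=U(\gamma(t))+\Big(\frac{\epsilon}{2}-t\Big)\,p_{1/2}\cdot G(\gamma(t)).
\label{eq:E}
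\end{equation}
It is the potential at mid-step as predicted by the tangent line at time $t$. Expanding the squares in the kinetic energy shows that $\Delta H$ equals $E(\epsilon)-E(0)$ up to an explicit term of order $\epsilon^2$.

For intuition, suppose there is one crossing and $U$ is affine on both sides of it. The prediction $E$ is then constant on each side. The two tangent lines meet at time $\epsilon_1$, so at time $\epsilon/2$ they differ by $\epsilon/2-\epsilon_1$ times the difference of their slopes. In general, each crossing produces such a jump, and $E$ drifts at rate $\mc{O}(\epsilon)$ in between. This gives the main theorem, whose complete proof is in Appendix~\ref{proof:error}.

\begin{Theorem}
Let a leapfrog step from $(q_0,p_0)$ to $(q_1,p_1)$ stay in $\mc{Q}$ and have crossings $z_1,\ldots,z_k$ at times $\epsilon_1,\ldots,\epsilon_k$. Then $\Delta H=H(q_1,p_1)-H(q_0,p_0)$ satisfies
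\begin{equation}
\Delta H=p_{1/2}\cdot\sum_{i=1}^k\Big(\frac{\epsilon}{2}-\epsilon_i\Big)\left(\frac{\partial U^+}{\partial q}(z_i)-\frac{\partial U^-}{\partial q}(z_i)\right)+R,
\label{eq:main}
\end{equation}
where $R=\mc{O}(\epsilon^2)$. More precisely,
\begin{equation}
R=\frac{\epsilon^2}{8}\Big(\|G(q_1)\|^2-\|G(q_0)\|^2\Big)+\int_0^\epsilon\Big(\frac{\epsilon}{2}-t\Big)(U\circ\gamma)''(t)\,dt,
\label{eq:R}
\end{equation}
with the second derivative taken between crossings, and
\begin{equation}
|R|\le\Big(\frac{B_1^2}{8}+\frac{B_2\|p_{1/2}\|^2}{4}\Big)\epsilon^2.
\label{eq:bound}
\end{equation}
\label{error}
\end{Theorem}

Equation~\eqref{eq:main} with $R=\mc{O}(\epsilon^2)$ is the theorem of \citet{dinh2024hamiltonian}. A change of pattern at which the gradient does not jump contributes zero, so it is immaterial whether it is listed as a crossing. Since $\|p_{1/2}\|\le\|p_0\|+\epsilon B_1/2$, the bound \eqref{eq:bound} is uniform over bounded initial momenta, whatever the number and position of the crossings.

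\textbf{Size of the leading term.}
Fix $0<a\le1$ and let $I=\big((1-a)\frac{\epsilon}{2},(1+a)\frac{\epsilon}{2}\big)$. If a step has a single crossing, with gradient jump $J$, at a time outside $I$, then Theorem~\ref{error} gives
\[
|\Delta H|\ge\frac{a}{2}\,|p_{1/2}\cdot J|\,\epsilon-\mc{O}(\epsilon^2).
\]
The error is thus $\Omega(\epsilon)$ whenever $|p_{1/2}\cdot J|$ is bounded away from zero. The next lemma, proved in Appendix~\ref{proof:cross}, bounds the Lebesgue measure $\mu$ of the states excluded by the timing condition.

\begin{Lemma}
Let $\mc{A}$ be the set of states $(q_0,p_0)$ with $q_0\in\mc{Q}$ and $\|p_0\|\le\rho$ whose step has a crossing time in $I$. Let $\mc{B}$ be the set of states whose trajectory is in $\mc{A}$ at the start of one of its $L$ steps. With $D=\operatorname{diam}\mc{Q}$ and $r=\rho+\epsilon B_1/2$,
\[
\mu(\mc{A})\le 2^dND^{d-1}r^{d+1}\,a\epsilon \qquad\text{and}\qquad \mu(\mc{B})\le L\,\mu(\mc{A}).
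\]
\label{cross}
\end{Lemma}

For a fixed momentum bound, this gives $\mu(\mc{A})=\mc{O}(a\epsilon)$. The corresponding rate in \citet{dinh2024hamiltonian} is $\mc{O}((a\epsilon)^{1/\alpha})$ for some $\alpha\ge2$, and its derivation uses the {\L}ojasiewicz inequality.

\section{An Exact Example}

The proof of Theorem~\ref{error} uses only that $U$ is continuous and piecewise smooth along the step, so we can check it by hand on $U(q)=\max\{q,0\}$ in one dimension. Start from $q_0=-v\tau$ and $p_0=v$, where $v>0$ and $0<\tau<\epsilon$. Then $p_{1/2}=v$, the only crossing is at time $\tau$, and the step ends at $q_1=v(\epsilon-\tau)$ and $p_1=v-\epsilon/2$. Hence
\[
\Delta H=v(\epsilon-\tau)+\frac12\Big(v-\frac{\epsilon}{2}\Big)^2-\frac{v^2}{2}=v\Big(\frac{\epsilon}{2}-\tau\Big)+\frac{\epsilon^2}{8},
\]
in agreement with \eqref{eq:main} and \eqref{eq:R}. Here $B_1=1$ and $B_2=0$, so \eqref{eq:bound} holds with equality.

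\section{Conclusions and Future Works}

We derived the leapfrog error formula for ReLU networks by following one scalar function along a step. Its jumps give the first-order term, and its drift, together with an explicit boundary term, gives the remainder. We have not revisited the tuning guidelines of \citet[Proposition 3.5]{dinh2024hamiltonian}, which concern whole trajectories in high dimension. The exact remainder may be useful there, because the squared gradient norms in \eqref{eq:R} telescope from one step to the next. A natural next question is how much the signed jump terms cancel along a trajectory.

\appendix

\section{Appendix}

\subsection{Proof of Theorem \ref{correctness}}
\label{proof:correctness}

A step is the composition $\Phi=S_1S_2S_1$ of the shears $S_1(q,p)=(q,p-\frac{\epsilon}{2}G(q))$ and $S_2(q,p)=(q+\epsilon p,p)$. Each shear translates one variable by a Borel function of the other, so it preserves volume by Fubini's theorem. The flip $F(q,p)=(q,-p)$ satisfies $FS_jF=S_j^{-1}$ for $j=1,2$. Hence $F\Phi F=\Phi^{-1}$, which is reversibility.

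The proposal $\Psi=F\Phi^L$ is therefore a volume-preserving involution. Starting from the density $e^{-H}$, the mass whose proposal is accepted has density $w=\min\{e^{-H},e^{-H\circ\Psi}\}$, and $w\circ\Psi=w$. The density after the update is $e^{-H}-w+w\circ\Psi=e^{-H}$. Redrawing the Gaussian momentum also preserves this density. \qed

\subsection{Proof of Lemma \ref{lem:line}}
\label{proof:line}

Let $P_{s,j}$ be the $j$-th pre-activation of the network frozen at $s$. A point $z$ has pattern $s$ if and only if $\operatorname{sign}P_{s,j}(z)=s_j$ for all $j$, because under either condition the frozen and true networks agree at $z$, layer by layer. The signs of the $m3^m$ polynomials $t\mapsto P_{s,j}(q+tv)$ thus determine $s(q+tv)$. Each of these polynomials either vanishes identically or has at most $M$ roots. Away from these at most $Mm3^m$ roots, all the signs are locally constant. \qed

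\subsection{Proof of Theorem \ref{error}}
\label{proof:error}

Write $v=p_{1/2}$ and $g=U\circ\gamma$, so that $E(t)=g(t)+(\frac{\epsilon}{2}-t)\,v\cdot G(\gamma(t))$.

\textbf{At the endpoints.} By \eqref{eq:leapfrog}, $p_0=v+\frac{\epsilon}{2}G(q_0)$ and $p_1=v-\frac{\epsilon}{2}G(q_1)$. Expanding $\frac12\|p_0\|^2$ and $\frac12\|p_1\|^2$ gives
\[
\Delta H=E(\epsilon)-E(0)+\frac{\epsilon^2}{8}\Big(\|G(q_1)\|^2-\|G(q_0)\|^2\Big).
\]

\textbf{Between crossings.} The pattern is constant, so by \eqref{eq:frozen} the function $g$ is smooth, with $g'=v\cdot G(\gamma)$ and $|g''|\le B_2\|v\|^2$. The product rule gives
\[
E'(t)=\frac{d}{dt}\Big[g(t)+\Big(\frac{\epsilon}{2}-t\Big)g'(t)\Big]=\Big(\frac{\epsilon}{2}-t\Big)g''(t).
\]

\textbf{At a crossing.} Since $g$ is continuous, the jump of $E$ at $\epsilon_i$ is
\[
\Big(\frac{\epsilon}{2}-\epsilon_i\Big)\,v\cdot\left(\frac{\partial U^+}{\partial q}(z_i)-\frac{\partial U^-}{\partial q}(z_i)\right).
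\]

The increment $E(\epsilon)-E(0)$ is the sum of these finitely many jumps plus the integral of $E'$. This proves \eqref{eq:main} and \eqref{eq:R}. The bound \eqref{eq:bound} follows from $0\le\|G\|^2\le B_1^2$ and $\int_0^\epsilon|\frac{\epsilon}{2}-t|\,dt=\frac{\epsilon^2}{4}$. \qed

\subsection{Proof of Lemma \ref{cross}}
\label{proof:cross}

The shear $(q_0,p_0)\mapsto(q_0,p_{1/2})$ preserves volume. It maps $\mc{A}$ into the set $\mc{A}'$ of pairs $(q,v)$ such that $q\in\mc{Q}$, $\|v\|\le r$, and $t\mapsto s(q+tv)$ is not constant on $I$. This set is measurable, being the intersection of $\mc{Q}\times\mathbb{R}^d$ with a semialgebraic set.

Fix $v$ with $0<\|v\|\le r$. By Lemma~\ref{lem:line}, the pattern along any line parallel to $v$ changes at no more than $N$ points $z$. A point $q$ of that line with $(q,v)\in\mc{A}'$ lies in one of the segments $\{z-tv:t\in I\}$, whose total length is at most $Nra\epsilon$. The projection of $\mc{Q}$ onto $v^\perp$ has $(d-1)$-dimensional volume at most $D^{d-1}$, and $v$ ranges over a ball of volume at most $(2r)^d$. Fubini's theorem gives
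\[
\mu(\mc{A})\le\mu(\mc{A}')\le Nra\epsilon\cdot D^{d-1}\cdot(2r)^d.
\]
Finally, $\mc{B}=\bigcup_{j=0}^{L-1}\Phi^{-j}(\mc{A})$, where $\Phi$ is the leapfrog map. Each set in this union has measure $\mu(\mc{A})$ by Theorem~\ref{correctness}. \qed

\end{document}
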